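# Internal Memory of Online Gaussian Mixture Classifiers with Moving Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The online classifier NOCApm of Chi, He and Zhang stores a new Gaussian when an instance is farther than $\epsilon$ from every stored mean. Otherwise, unless there is a margin error, it averages the instance into the nearest mean. Moving means can uncover the same region repeatedly, so we ask whether the distance test ever stops creating Gaussians. On i.i.d. instances it does. For every compactly supported distribution and arbitrary labels, the number of Gaussians it creates over infinite time has an exponential tail. On arbitrary bounded streams it need not stop, even if all labels agree. The worst case after $T$ rounds is $\Theta(T^{1/3})$ on the line. In dimension $D\ge2$, the worst-case exponent is strictly greater than $D/(D+2)$ and at most $(2D-1)/(2D+1)$. The results also hold for sequential $k$-means with a threshold for opening centers.

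**Keywords:** Nonlinear online classification, internal memory, Gaussian mixture models, sequential $k$-means

## 1. Introduction

A kernel-based online learner must limit the number of examples it stores. One way is to store an example only when it differs enough from those already kept. On a compact domain, a packing argument then bounds the memory for all time. Guarantees of this kind are known for kernel recursive least squares (Engel et al., 2004), the Projectron (Orabona et al., 2009) and sparse functional gradient descent (Koppel et al., 2019). In all of them, the stored points stay where they are.

NOCApm (Chi et al., 2011) stores Gaussians whose means move. Its authors remark that the number of Gaussians created by its distance test depends on how dispersed the data are. They give no bound, although their mistake bound is quadratic in the number of Gaussians.

Running means and a distance threshold are also combined in MacQueen (1967), together with a rule for merging close means, and in online versions of DP-means (Kulis and Jordan, 2012; Moustafa, 2026). The convergence theory of online $k$-means assumes a fixed number of centers (MacQueen, 1967; Dasgupta et al., 2022). The closest observation we know is that of Moore (1989), that drifting prototypes can make categories proliferate in adaptive resonance networks. We know of no published finiteness theorem or growth rate for the running-mean rule.

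In this paper, we prove that the distance test fires only finitely often on i.i.d. data, with no density or separation assumption (Theorem 3). The proof uses the "be the leader" inequality (Kalai and Vempala, 2005), in the spirit of the surrogate analysis of Mairal et al. (2010). We then turn to arbitrary streams. A separation inequality gives the upper exponent $D/(D+1)$, and steering one mean at a time gives the lower exponent $D/(D+2)$. The second is exact on the line. In every higher dimension, neither is (Theorems 6 and 8).

Section 2 describes the updating rule. Section 3 analyzes the memory, Section 4 constructs streams that force it to grow, and Section 5 concludes.

## 2. The NOCApm algorithm

### 2.1. The Problem Setting

Instances $x_1,x_2,\ldots$ lie in a bounded subset of Euclidean space $\mathbb R^D$. We rescale so that $\epsilon=1$. After round $t$, component $i$ has a mean $c_i(t)$, called its *center*, and a *count* $n_i(t)$ of the instances it has received. Let $C_t$ be the set of centers and $K_t$ the number of components, with $K_0=0$.

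The hypothesis $f$ is the sum of the components' Gaussian densities, signed by their labels. A new component has center $x_t$, count 1 and covariance $\alpha^2I$, where $\alpha>0$ is fixed. A margin error occurs when $y_tf(x_t)\le\rho_t$, and it multiplies the margin parameter $\rho_t$ by $\tau\in(0,1)$.

Call round $t$ *novel* if $\operatorname{dist}(x_t,C_{t-1})>1$. Let $N_T$ be the number of novel rounds up to $T$, and $M_T$ the number of margin errors.

### 2.2. The Updating Rule

A novel round or a margin error creates a component, so

$$N_T\le K_T\le N_T+M_T.$$

A component created in a novel round is also called novel. In any other round, a component $i$ with nearest center is updated:

$$c_i\leftarrow c_i+\frac{x_t-c_i}{n_i+1},\qquad n_i\leftarrow n_i+1. \tag{1}$$

The covariance update will play no role. Section 3 allows any non-anticipating rule for declaring margin errors. Never declaring one gives sequential $k$-means with a threshold.

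**Lemma 1 (Separation)** *The quantity $\sqrt{n_in_j}\,|c_i-c_j|$ never decreases. It exceeds 1 for any two novel components.*

**Proof** Let $v$ be the step in (1), and put $u=c_j-c_i$ before the step. Since $c_i$ is nearest to $x_t$,

$$2\langle v,u\rangle\le\frac{|u|^2}{n_i+1}. \tag{2}$$

Hence $|u-v|^2\ge|u|^2n_i/(n_i+1)$. Two novel components are more than 1 apart when the later one is created. ■

Write $\ell_C(x)=\min\{1,\operatorname{dist}(x,C)^2\}$ and $a_t=\ell_{C_{t-1}}(x_t)$. Let $i(t)$ be the component that receives $x_t$.

**Lemma 2 (Be the leader)** *For all $s<t$,*

$$\sum_{u=s+1}^t|x_u-c_{i(u)}(t)|^2\le\sum_{u=s+1}^ta_u.$$

**Proof** Let $S_t=\sum_{u\le t}|x_u-c_{i(u)}(t)|^2$. A creation leaves $S_t$ unchanged, and (1) increases it by $\frac{n_i}{n_i+1}|x_t-c_i|^2\le a_t$. The first $s$ terms of $S_t$ sum to at least $S_s$, because a mean minimizes the sum of squared distances. ■

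## 3. Analysis

### 3.1. Internal Memory on Random Streams

Each new component restarts its step sizes, so the usual square-summability condition of stochastic approximation presupposes the finiteness we want to prove. We show instead that each novel round has a fixed chance of lowering a bounded potential permanently.

Let $\mathcal F_t$ contain everything up to round $t$. Assume that $x_t$ has law $P$ and is independent of $\mathcal F_{t-1}$. Put $F(C)=\int\ell_C\,dP$. Then the variables $\xi_t=a_t-F(C_{t-1})$ are martingale differences in $[-1,1]$.

**Theorem 3** *If $P$ has compact support, there is $\kappa>0$, depending only on $P$, such that for arbitrary labels and all $k$,*

$$\Pr(N_\infty\ge k)\le2e^{-\kappa k}.$$

*In particular, $\sup_T(K_T-M_T)$ is almost surely finite.*

**Proof** By compactness, $q=\inf_{x\in\operatorname{supp}P}P(B(x,1/4))$ is positive. Put $\eta=q/64$ and $\gamma=1/(D+3)$.

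*Step 1: regular times.* Define

$$\Delta(s,k)=\sup_C\Big|\frac1k\sum_{j=1}^k\ell_C(x_{s+j})-F(C)\Big|.$$

Partition the support into $O(k^{D\gamma})$ cells of diameter at most $k^{-\gamma}/8$. Each $\ell_C$ is 2-Lipschitz with values in $[0,1]$. Thus $\Delta(s,k)>k^{-\gamma}$ requires a union of cells whose empirical and true masses differ by more than $k^{-\gamma}/2$. By Hoeffding's inequality, this has probability at most

$$2^{O(k^{D\gamma})}\exp(-k^{(D+1)\gamma}/2),$$

which is summable in $k$.

Call $s$ *regular* if $\Delta(s,k)\le k^{-\gamma}$ for all $k\ge k_0$ and

$$\sup_k\sum_{j=1}^k\frac{\xi_{s+j}}{\max(j,k_0)}\le\eta. \tag{3}$$

By Doob's inequality, (3) fails with conditional probability at most $2/(k_0\eta^2)$. We can therefore fix $k_0$ so that

$$\Pr(s\text{ is regular}\mid\mathcal F_s)\ge\tfrac12,\qquad k_0^{-\gamma}\le\eta,\qquad\sum_{k\ge k_0}k^{-1-\gamma}\le\eta.$$

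*Step 2: the potential.* Let $m=\lceil k_0^2/\eta\rceil$. Call a set *heavy* if the centers in it have total count at least $m$.

If a set is heavy at time $s$, some center stays within $\eta$ of it until time $s+k_0$. Indeed, if it contains more than $k_0$ components, one of them is not updated. Otherwise one has count at least $m/k_0$ and moves at most $k_0^2/m$ in total.

Partition space into cubes of diameter $\eta$, and let $J$ of them meet the convex hull of the support. Let $H_t$ be the set of centers in heavy cubes. The potential is $V_t=F(H_t)\in[0,1]$.

*Step 3: a temporary decrease.* Call a novel round $t$ *successful* if the next $m$ instances lie in $B=B(x_t,1/4)$ and $s=t+m$ is regular. Given $\mathcal F_t$, a novel round is successful with probability at least $q^m/2$.

Suppose $t$ is successful. All centers in $C_{t-1}$ are more than $3/4$ from $B$, whose diameter is $1/2$. So the instances $x_t,\ldots,x_s$ all go to new components centered in $B$. At time $s$, the old components are unchanged and $B$ is heavy.

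By Step 2, for $s\le u\le s+k_0$ we have $\ell_{C_u}\le\ell_{H_{t-1}}+4\eta$ everywhere. On $B$ we have $\ell_{C_u}\le(1/2+\eta)^2\le5/16$, while $\ell_{H_{t-1}}\ge9/16$. Hence

$$F(C_u)\le V_{t-1}+4\eta-q/4\qquad(s\le u\le s+k_0). \tag{4}$$

*Step 4: the decrease is permanent.* Let $\bar a_k=\frac1k\sum_{j=1}^ka_{s+j}$. For $k\ge k_0$, Lemma 2 and regularity give $F(C_{s+k})\le\bar a_k+k^{-\gamma}$. Therefore

$$\bar a_{k+1}-\bar a_k=\frac{\xi_{s+k+1}+F(C_{s+k})-\bar a_k}{k+1}\le\frac{\xi_{s+k+1}}{k+1}+k^{-1-\gamma}. \tag{5}$$

Bound $\bar a_{k_0}$ using (4), sum (5), and apply (3). This gives $\bar a_k\le V_{t-1}+6\eta-q/4$ for every $k\ge k_0$.

At any time, at most $Jm$ instances belong to components outside heavy cubes. For $k\ge k_1=\lceil Jm/\eta\rceil$, a second use of Lemma 2 thus gives

$$V_{s+k}\le\bar a_k+k^{-\gamma}+Jm/k\le V_{t-1}-q/8. \tag{6}$$

*Step 5: counting.* Put $g=m+k_1+1$. By (6), each residue class modulo $g$ contains at most $8/q$ successful rounds. So there are at most $8g/q$ in all. For every stopping time $u$, on $\{u<\infty\}$, it follows that

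$$\mathbb E[N_\infty-N_u\mid\mathcal F_u]\le16g\,q^{-m-1}=:b.$$

By Markov's inequality, each further block of $\lceil2b\rceil$ novel rounds is completed with conditional probability at most $1/2$. Iterating, as in Khas'minskii's lemma, proves the claim. ■

The dependence on $P$ cannot be removed, even on an interval of length 2.

**Proposition 4** *If $P$ has density proportional to $e^{-\lambda x}$ on $[0,2]$, with $\lambda>0$, then $K_\infty\ge\lambda/2$ almost surely.*

**Proof** We may assume $K_\infty<\infty$. Take $s=0$ in the identity in (5). Since $\bar a_t\ge0$ and $\sum\xi_t/t$ converges, $\limsup(F(C_t)-\bar a_t)\ge0$.

Pass to a subsequence attaining this limit superior, along which $c_i(t)\to c_i^*$ and $\frac1t\sum_{u\le t:\,i(u)=i}\delta_{x_u}\to P_i$ weakly for each $i$. Then $\sum_iP_i=P$ and $\int(x-c_i^*)\,dP_i=0$. With $C^*=\{c_i^*\}$, Lemma 2 gives

$$\sum_i\int|x-c_i^*|^2\,dP_i\le F(C^*).$$

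So for $P_i$-almost every $x$, the point $c_i^*$ is nearest to $x$ in $C^*$ and within distance 1 of it. In particular, $\max C^*\ge1$. Moreover, each point of $C^*$ is the mean of $P$ on its Voronoi interval, so it lies within $1/\lambda$ of that interval's left end. Hence $\max C^*\le2|C^*|/\lambda$. ■

### 3.2. Internal Memory on Arbitrary Streams

By Lemma 1, only $O(n^D)$ novel components have count at most $n$, which gives $N_T=O(T^{D/(D+1)})$. To improve this, we show that centers which travel far together can fill only $D-1$ dimensions. Implied constants depend on $D$ and the domain.

**Lemma 5** *Let $\Lambda\ge2$. Let $G$ be a set of novel components whose counts lie in $[m,\Lambda m]$ throughout $[t_0,t_1]$. Suppose their centers have diameter at most $r$ at time $t_1$, and $|c_i(t_1)-c_i(t_0)|\ge l\ge8\Lambda^3r$ for some $i\in G$. Then*

$$|G|\le\Lambda^{O(\log\log(4+\Lambda mr))}(1+\Lambda mr)^{D-1}.$$

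**Proof** By Lemma 1, all distances within $G$ lie in $(\delta,\Lambda r]$ throughout the interval, where $\delta=1/(\Lambda m)$. We may assume $|G|\ge2$, so $r>\delta$.

Fix $j\ne i$ in $G$. We sum over the steps $v$ of $i$, writing $u_j=c_j-c_i$ before each step. By (2), the positive terms $2\langle v,u_j\rangle$ total at most $\Lambda^2r^2\ln\Lambda$. The steps of $j$ decrease $|u_j|^2$ by at most the same total. Each step of $i$ changes $|u_j|^2$ by at least $-2\langle v,u_j\rangle$, so

$$-\sum2\langle v,u_j\rangle\le\Lambda^2r^2(1+\ln\Lambda).$$

Together these give

$$\sum|\langle v,u_j\rangle|\le\tfrac12\Lambda^2r^2(1+3\ln\Lambda)\le\Lambda^3r^2.$$

Consider the steps after the last time at which $|c_i-c_i(t_0)|<l/2$. Their total length is at least $l/2$. For one of them, at a time $t_1'$, the average of $|\langle v/|v|,u_j\rangle|$ over $j$ is therefore at most $2\Lambda^3r^2/l$. At that time, half of $G\setminus\{i\}$ lies within $4\Lambda^3r^2/l$ of a hyperplane.

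Cover these centers by $O((\Lambda r/r')^{D-1})$ sets of diameter $r'=\max(\delta,\Lambda^3r^2/l)$. One of the sets contains a group $G'$ with

$$|G|\le O\big((\Lambda r/r')^{D-1}\big)\,|G'|. \tag{7}$$

Every member of $G'$ is displaced by at least $l/2-2\Lambda r\ge l/4$ between $t_0$ and $t_1'$.

Repeat with $(G',t_1',r',l/4)$. The ratio $z=4\Lambda^3r/l$ starts at no more than $1/2$. While $r'>\delta$, we have $r'=zr/4$ and the new ratio is $z^2$, so the hypothesis persists. A single component remains after $O(\log\log(4+r/\delta))$ repetitions. Multiplying the bounds (7) finishes the proof. ■

**Theorem 6** *On every stream in a fixed bounded domain,*

$$N_T\le T^{\frac{2D-1}{2D+1}+o(1)}.$$

*For $D=1$, $N_T=O(T^{1/3})$.*

**Proof** Only novel components are considered. Write $N=N_T\ge2$.

*The line.* Follow the product of the gaps between consecutive centers. By (2), an update preserves their order and shrinks at most one gap, by a factor no smaller than $\sqrt{n_i/(n_i+1)}$. A creation either adds a gap exceeding 1, or splits a gap $g$ into two gaps exceeding 1, whose product is at least $g/2$. The final product is thus at least

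$$2^{-N}\prod_in_i^{-1/2}\ge2^{-N}(T/N)^{-N/2}.$$

On an interval of length $R$, it is at most $(R/(N-1))^{N-1}$. Taking $N$-th roots gives $N^3=O(T)$.

*Step 1: localization in general dimension.* At least $N/2$ components have final count at most $2T/N$. So it suffices to show that at most $n^{D-1/2+o(1)}$ components have final count at most $n$, as $n\to\infty$.

Fix $\gamma>0$. Let $G$ consist of those whose final centers lie in one cube of diameter $n^{-1/2-\gamma}$. Since $O(n^{D/2+D\gamma})$ such cubes cover the domain and $\gamma$ is arbitrary, it suffices to prove

$$|G|\le n^{(D-1)/2+o(1)}. \tag{8}$$

Write $d_{ij}=|c_i-c_j|$. By Lemma 1, whenever distinct $i,j\in G$ both exist,

$$1<\sqrt{n_in_j}\,d_{ij}\le\sqrt n. \tag{9}$$

*Step 2: few components are in motion at once.* Let $\Lambda=2^{\lceil\sqrt{\ln n}\rceil}$. The *stage* of $j$ is $\lfloor\log_\Lambda n_j\rfloor$. Let $\omega_j(t)$ be the largest distance from $c_j(t)$ to a position that $j$ has occupied during its current stage. We claim that for each $t$ and each existing $i\in G$,

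$$\#\{j\in G\setminus\{i\}:\ \omega_j(t)>d_{ij}(t)/2\}\le n^{(D-1)/2+o(1)}. \tag{10}$$

Classify these $j$ by stage, say $m\le n_j<\Lambda m$, and by the dyadic number $l$ with $2l\le d_{ij}<4l$. By (9), there are $O(\ln^2n)$ classes, and each has diameter at most $\min(8l,\sqrt n/m)$. Cut each class into $O(\Lambda^{3D})$ groups of diameter at most $r=\min(l/(8\Lambda^3),\sqrt n/m)$.

In each group, choose the member that entered its current stage last. At some time $t_0$ in this stage, it was more than $l$ from its present position. All members have counts in $[m,\Lambda m]$ throughout $[t_0,t]$. Lemma 5 applies with $mr\le\sqrt n$ and proves (10).

The *checkpoints* of a component are the times when its count becomes a power of two, including its creation, and the final time $T$. Join $i$ and $j$ by an edge if, at a checkpoint $t$ of $i$, component $j$ exists and $\omega_j(t)>d_{ij}(t)/2$. By (10), this graph has average degree at most $n^{(D-1)/2+o(1)}$. Turán's theorem gives an independent set $Q$ with $|G|\le|Q|\,n^{(D-1)/2+o(1)}$. It remains to bound $|Q|$.

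*Step 3: a spanning tree potential.* For a finite set $Y$, let $\Psi(Y)$ be the minimum over spanning trees of the sum of the logarithms of the edge lengths. For $Y\neq\emptyset$ and $x\notin Y$,

$$-3^D\ln2\le\Psi(Y\cup\{x\})-\Psi(Y)-\ln\operatorname{dist}(x,Y)\le0. \tag{11}$$

For the upper bound, attach $x$ to its nearest point. For the lower bound, recall that edges of a minimum spanning tree meet at angles of at least $60^\circ$, so $x$ has at most $3^D$ neighbors. Delete $x$ and join its other neighbors to its closest neighbor. Each affected edge at most doubles.

Let the *record* $\tilde c_j$ be the position at which $j$ entered its current stage. We follow $\Psi$ of the records of the existing members of $Q$. At a checkpoint $t$ of $i$, independence of $Q$ gives

$$|c_i(t)-\tilde c_j|\ge d_{ij}(t)/2. \tag{12}$$

Thus records remain distinct, and a creation lowers $\Psi$ by at most a constant.

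Suppose that at time $t$ the record of $i$ changes from $a=c_i(t_0)$ to $b=c_i(t)$. Take another existing $j\in Q$. Let $t'$ be the later of $t_0$ and the last time $n_j$ became a power of two. Between $t'$ and $t$, the product $n_in_j$ grows by a factor of at most $2\Lambda$. Lemma 1 gives $d_{ij}(t')\le\sqrt{2\Lambda}\,d_{ij}(t)$. Independence gives

$$|a-c_i(t')|\le d_{ij}(t')/2,\qquad|c_j(t')-\tilde c_j|\le2\omega_j(t)\le d_{ij}(t).$$

With (12), we obtain

$$|a-\tilde c_j|\le\tfrac32d_{ij}(t')+d_{ij}(t)\le3\sqrt\Lambda\,d_{ij}(t)\le6\sqrt\Lambda\,|b-\tilde c_j|.$$

This holds for every such $j$. By (11), the change of record lowers $\Psi$ by at most $\frac12\ln\Lambda+O(1)$.

Each record changes at most $\ln n/\ln\Lambda$ times, so finally $\Psi\ge-|Q|(\frac12+o(1))\ln n$. On the other hand, $T$ is a checkpoint, so the final records have diameter at most $2n^{-1/2-\gamma}$. Hence

$$(|Q|-1)\big(\tfrac12+\gamma-o(1)\big)\le|Q|\big(\tfrac12+o(1)\big).$$

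For large $n$ this gives $|Q|\le2+1/\gamma$, which proves (8). ■

## 4. Synthetic Streams

### 4.1. Setting

Our streams steer many centers at once. The following lemma turns a continuous motion into a sequence of instances.

**Lemma 7** *Let $0<\sigma\le1\le b$. For each $i$ in a set of components, let $p_i(u)$, $u\in[u_0,u_1]$, be a path starting at $c_i$ with*

$$\dot p_i=\lambda_i(w_i-p_i).$$

*Assume that $\lambda_i(u)\ge1/b$ is continuous, $w_i(u)$ is $b$-Lipschitz, and $|w_i-p_i|\le1/2$. Assume also that*

$$|w_i-y|\ge|w_i-p_i|+\sigma \tag{13}$$

*whenever $y$ is $p_j(u)$ with $j\ne i$, or a center outside the set. If all counts in the set exceed $2(b^2+1)/\sigma$, then some sequence of updates (1) moves each $c_i$ to $p_i(u_1)$, with final count $\lceil n_i\exp\int\lambda_i\rceil$. The same holds after shrinking the whole configuration.*

**Proof** Put $\nu_i(u)=n_i\exp\int_{u_0}^u\lambda_i$, so that $d(\nu_ip_i)=w_i\,d\nu_i$. Whenever $\nu_i$ reaches a new integer, present the $d\nu_i$-average of $w_i$ since the previous integer. At $u_1$, complete any unfinished average by giving the missing weight to $p_i(u_1)$. If component $i$ receives these instances, each one puts its center exactly at $p_i(u)$.

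Let $n$ be the smallest initial count. Inductively, every moving center is within $1/n$ of its current path position. The instance presented for $i$ is within $b^2/n$ of the segment $[p_i(u),w_i(u)]$. By the triangle inequality, (13) holds with $w_i$ replaced by any point of this segment. Since $2(b^2+1)/n<\sigma\le1$, the instance is strictly nearest to $c_i$ and within distance 1 of it. Shrinking preserves both facts. ■

### 4.2. Results

**Theorem 8** *For all parameters of NOCApm, there is a bounded domain with the following property. For every large $T$, some stream in it has all labels $+1$, makes $O(1)$ margin errors, and satisfies*

$$N_T=\Omega(T^{1/3})\ \text{ if }D=1,\qquad N_T\ge T^{\frac D{D+2}+\delta_D}\ \text{ if }D\ge2,$$

*where $\delta_D>0$ depends only on $D$.*

**Proof** We first ignore margin errors and construct streams in $[-10,10]^D$. "Height" means the last coordinate. Presenting an existing center raises its count without moving it, so counts and streams can be padded.

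*Step 1: one center at a time.* Visit a grid of mesh $h$ in $[0,1]^D$ in order of increasing height. For a grid point $g$, create a center at $g+\frac32e_D$. While it is at $g+ze_D$, present $g+\frac z2e_D$. This instance is farther from all earlier centers, and it multiplies $z$ by $1-\frac1{2(n+1)}$, where $n$ is the current count.

We reach $z\le h/4$ with $n=O(h^{-2})$. Presenting $g-ze_D$ another $n$ times puts the center at $g$. This creates order $h^{-D}$ components in $O(h^{-D-2})$ rounds, which settles $D=1$.

*Step 2: arcs.* For $D\ge2$, we deliver many centers to each grid point. Use coordinates $(x,y)$ along $e_1,e_D$, and consider the circle

$$p(\xi)=\frac{(\xi,1)}{\xi^2+1},\qquad|p'(\xi)|=\frac1{\xi^2+1}.$$

Let $L\ge12$ be an absolute integer constant, fixed below. A *$k$-arc on $o$* consists of $2^k$ centers $o+L^{-k}p(\xi_i)$, with $|\xi_i|\le1/L$ and $|\xi_i-\xi_j|\ge L^{-k}/4$ for $i\neq j$.

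We claim that there is an absolute constant $A$ such that, for each $\zeta\in(0,1)$, some $n_0$ has the following property. If no existing center is higher than $o$, we can build a $k$-arc of novel components on $o$ without moving the existing centers. For each $j$, exactly $\binom kj$ of its members are assigned *type* $j$, and their counts lie in

$$\big[\,n_0L^{2k},\ n_0A^jL^{(2+3\zeta)k}\,\big]. \tag{14}$$

For $k=0$, present $o+\frac54e_D$, then $o+\frac34e_D$, and pad the count to $n_0$.

For the induction step, build a $k$-arc on $o$. Build a second on $o+L^{-k}(0.4,1)$, which is at least as high as every existing center. Add one to the types in the second arc. Take $o$ as origin and magnify by $L^k$. Steps 3 and 4 combine the two arcs.

*Step 3: joining the arcs.* The first arc is near $(0,1)$ and the second is near $(0.4,2)$. Regard the circle carrying the second as a graph over $|x-0.4|\le0.05$. Deform this graph by three successive linear interpolations:

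1. Flatten it to $y=2$.
2. Lower it to $y=0.8$.
3. Bend it onto the first circle near $p(1/2)=(0.4,0.8)$.

Let the points follow the moving graph $y=\phi(x,u)$ along its normals, with velocity $\phi_u(-\phi_x,1)/(1+\phi_x^2)$.

In the first and third moves, the point over $x=0.4$ has zero normal velocity, so the length element there is preserved. The second move is rigid. The resulting smooth map of the parameter $\xi$ therefore sends $0$ to $1/2$ with derivative $5/4$.

Fix $L$ so large that, for $|\xi|\le1/L$, this derivative lies in $[1,2]$ and the paths remain in $|x-0.4|\le0.05$. All $2^{k+1}$ points then end on the first circle, with parameters in $[-1,1]$ at least $L^{-k}/4$ apart.

To apply Lemma 7 to each move, take $w_i=p_i+\dot p_i/\lambda$ with a large absolute constant $\lambda$. The velocities are bounded and normal to graphs with bounded second derivative, so $|\langle\dot p_i,p_j-p_i\rangle|=O(|p_j-p_i|^2)$. Thus

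$$|w_i-p_j|^2-|w_i-p_i|^2\ge\tfrac12|p_j-p_i|^2.$$

The flow changes distances by a bounded factor, and all stationary centers remain at distance at least $1/4$. Hence (13) holds with $\sigma=\Omega(L^{-2k})$. By (14), the lemma applies when $n_0$ is large. Counts in the second arc grow by at most an absolute factor $A$. Counts in the first do not change.

*Step 4: contracting the circle.* For $1\le u\le L$, put

$$p_i(u)=\frac{(\xi_i,u)}{\xi_i^2+u^2},\qquad z(u)=\Big(0,\frac1{2u}\Big).$$

These points lie on the circle with center $z$ tangent to $y=0$, and

$$\dot p_i=\frac{2u}{\xi_i^2+u^2}(z-p_i).$$

Take $w_i=p_i+(z-p_i)/(1+\zeta)$ and $\lambda_i=2u(1+\zeta)/(\xi_i^2+u^2)$. Then

$$|w_i-p_j|^2-|w_i-p_i|^2=\frac\zeta{1+\zeta}|p_j-p_i|^2.$$

The stationary centers have height at most zero, while the height of $w_i$ exceeds $|w_i-p_i|$ by $\zeta/(1+\zeta)$ times the height of $p_i$. Hence (13) holds with $\sigma=\Omega(\zeta L^{-2k})$, and Lemma 7 applies for large $n_0$.

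We have $\exp\int\lambda_i\le L^{2+2\zeta}$. For large $n_0$, after rounding and padding, every count grows by a factor between $L^2$ and $L^{2+3\zeta}$. Since $p_i(L)=L^{-1}p(\xi_i/L)$, the result is a $(k+1)$-arc satisfying (14). This proves the claim.

*Step 5: counting.* Visit a grid of mesh $4L^{-k}$ in $[0,1]^D$ in order of increasing height. Build a $k$-arc on each grid point. Flatten it and lower it to the height of that point as in Step 3, at the cost of one more constant factor in the counts.

Fix $\beta\in(0,1)$, and delete every instance that went to a component of type other than $\lfloor\beta k\rfloor$. Deleting components preserves both novelty and nearest centers, so the remaining components evolve as before. With $\mathsf h$ the binary entropy in nats, the new stream creates $e^{(a+o(1))k}$ components in at most $e^{(a+b+o(1))k}$ rounds, where

$$a=D\ln L+\mathsf h(\beta),\qquad b=(2+3\zeta)\ln L+\beta\ln A.$$

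We have $a/(a+b)>D/(D+2)$ exactly when

$$2\,\mathsf h(\beta)>D(\beta\ln A+3\zeta\ln L).$$

Since $\mathsf h(\beta)/\beta\to\infty$ as $\beta\to0$, this holds if we choose first $\beta$ and then $\zeta$ small. Padding covers all large $T$.

*Step 6: margin errors.* Label every instance $+1$. Before running the stream, present a point at distance 2 from its cube. That component is never updated, and every term of $f$ is nonnegative. So $f\ge\theta$ on the cube, for some $\theta>0$ independent of $T$.

If a margin error occurs in the cube, restart in a fresh translate well separated from all existing centers. Each such error requires $\rho_t\ge\theta$ and multiplies $\rho_t$ by $\tau$. The number of restarts is therefore bounded independently of $T$. This enlarges the domain and the length of the stream by constant factors only. ■

## 5. Conclusion and Discussion

When the stored means move, a bounded domain no longer guarantees bounded memory. NOCApm can store polynomially many Gaussians on a stream with a single label. For $D\ge2$ the exponent exceeds $1/2$, so the factor $K_{\max}^2$ in the mistake bound of Chi et al. (2011) can grow faster than $T$. Independent sampling restores finiteness: apart from margin errors, the algorithm almost surely stores finitely many Gaussians.

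Two quantitative questions remain open. We have not determined the worst-case exponent for $D\ge2$. In the plane it lies in $(1/2,3/5]$. Also, our bound on $\mathbb EN_\infty$ is exponential in a power of $1/q$, whereas the lower bound of Proposition 4 is only logarithmic in $1/q$.
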